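# The Zeros at Which Accumulation Implies Convergence for Arbitrary Norm Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi and Tapia proved that the iterates of their trust-region algorithm for $F(x)=0$ converge if they accumulate at a point where the Jacobian is nonsingular. We determine how far this hypothesis can be weakened by conditions on finitely many derivatives at a zero. Call a zero of a real analytic map *tight* if the Newton step is defined on a punctured neighborhood and tends to $0$ at the zero. For a tight zero, finitely many derivatives guarantee that accumulation implies convergence. Our main result is the converse, for $n\ge2$ unknowns and any semialgebraic norms, such as $\ell_1$, $\ell_2$ and $\ell_\infty$. Every zero that is not tight is matched, to any prescribed order, by a polynomial system with bounded level sets and at most three real zeros, on which the residuals tend to $0$ while the iterates keep moving among the zeros. This happens from all starting points within the initial radius of the given zero, except for an arbitrarily small prescribed fraction. If the Newton step tends to $0$ along some sequence approaching the zero, the norms can be arbitrary, two zeros suffice, and the residuals can have any prescribed q-order.

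**Key Words:** trust region, Newton's method, singular zero, convergence of iterates, counterexample, nonlinear systems.

## 1. Introduction

We study the iterates produced by trust-region methods for the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

The General Trust-Region Algorithm of El Hallabi and Tapia [6] computes its steps from the subproblem

$$\text{minimize}\quad m_k(s)=\|F(x_k)+F'(x_k)s\|_a\qquad\text{subject to}\quad \|s\|_b\le\mu_k, \tag{2}$$

in which the two norms are arbitrary. Euclidean norms give the trust-region form of the Levenberg-Marquardt method. Corollary 7.1 of [6], which rests on work of Eisenstat and Walker [5], assumes a bounded level set and an accumulation point $x_*$ with $F'(x_*)$ nonsingular. It concludes that $x_*$ solves (1) and is the limit of the whole sequence.

Two bodies of work suggest that nonsingularity could be relaxed considerably. Newton's method converges to many singular zeros from suitable regions; see Reddien [12] and Griewank [7]. Also, Absil, Mahony and Andrews [1] showed that on analytic functions, descent methods satisfying a strong descent condition converge whenever they have an accumulation point, however degenerate. One might therefore expect the corollary to hold for polynomial systems with finitely many zeros, at least at a double root.

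We show that it does not, and we identify the zeros to which it extends. For a map $G$, write

$$s_G(x)=-G'(x)^{-1}G(x)$$

for the Newton step. The deciding property is that $s_G(x)$ exists for all $x\ne x_*$ near $x_*$ and tends to $0$ as $x\to x_*$. Its sufficiency follows from a standard trapping argument. The substance of this paper is its necessity, which requires a counterexample for every analytic singularity that lacks the property.

The closest earlier results known to us are the following. Rebjock and Boumal [11] observed that exact trust-region steps can defeat capture near nonisolated minimizers. Dai [3] and Mascarenhas [9] constructed nonconvergent line search iterations by prescribing the iterates and then interpolating, a plan that we also follow. Their limit cycles consist of nonstationary points, whereas ours consist of isolated solutions. Yamagishi [13], [14] treated a multiple root in two complex variables as a point of indeterminacy of the Newton map, and found curves of rapidly converging initial values. We exploit the same indeterminacy to leave the root. None of these works characterizes the zeros at which accumulation implies convergence.

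Section 2 describes the algorithm and the relevant classes of zeros. Section 3 proves sufficiency. Section 4 states the nonconvergence theorem and derives it from three lemmas, which are proved in Sections 5, 6 and 7. Section 8 contains concluding remarks.

## 2. The Algorithm and the Newton Step

In this section we collect the properties of the algorithm and of analytic maps that will be used. The symbol $|\cdot|$ denotes the Euclidean norm and its operator norm, and $f=\|F\|_a$.

The algorithm of [6] has constants

$$0<c_0<1,\qquad 0<c_1<c_2<1\le c_3,\qquad 0<c_4<c_5<1,\qquad \delta_0,\ \delta_{\min}>0.$$

Iteration $k$ starts with $\mu_k=\delta_k$ and takes any solution $s_k$ of (2) as a trial step. The step is accepted if $f(x_k+s_k)\le f(x_k)+c_0\gamma(x_k,s_k)$, where the function $\gamma$ satisfies, among other conditions,

$$c_1[m_k(s_k)-f(x_k)]\le c_0\gamma(x_k,s_k)<0. \tag{3}$$

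Otherwise $\mu_k$ is reduced and (2) is solved again. After acceptance, $x_{k+1}=x_k+s_k$ and a new radius is selected. This radius is at most $c_5\|s_k\|_b$ whenever

$$f(x_{k+1})>f(x_k)+c_2[m_k(s_k)-f(x_k)]. \tag{4}$$

Finally, $\delta_{k+1}$ is the larger of the selected radius and $\delta_{\min}$. The remaining restrictions on the radius play no role here.

A *run* is any sequence generated in this way. If $s=0$ solves (2), then $x_k$ is stationary and the run stays at $x_k$.

**Lemma 2.1.** *Let $x_k$ be a nonstationary iterate.*

(i) *If $F'(x_k)$ is nonsingular, then $\|s_k\|_b\le\|s_F(x_k)\|_b$. If also $\|s_F(x_k)\|_b\le\delta_k$, the first trial step is $s_F(x_k)$.*

(ii) *A trial step $s$ with $f(x_k+s)\le(1-c_1)f(x_k)$ is accepted.*

(iii) *If the accepted step is $s_k=s_F(x_k)$, with $\|s_k\|_b\le\delta_{\min}$ and $f(x_{k+1})>(1-c_2)f(x_k)$, then $\delta_{k+1}=\delta_{\min}$.*

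**Proof.** A feasible Newton step is the only solution of (2), and an infeasible one is longer than every feasible step. This gives (i). Part (ii) follows from (3) and $m_k\ge0$. Part (iii) follows from (4) and $m_k(s_k)=0$. □

We repeatedly use the usual perturbation bound. If $r_0+J_0s_0=0$ and $|J-J_0|\,|J_0^{-1}|\le\frac12$, then $J$ is nonsingular and

$$|-J^{-1}r-s_0|\le2|J_0^{-1}|\,\big(|r-r_0|+|J-J_0|\,|s_0|\big). \tag{5}$$

An *arc at $z$* is a nonconstant analytic map $\alpha$, defined near $t=0$, with $\alpha(0)=z$. A statement holds *along* $\alpha$ if it holds at $\alpha(t)$ for all small $t>0$. *Definable* means globally subanalytic. The following facts can be found in [2] and [4].

- **(D1)** Semialgebraic sets and analytic maps restricted to compact boxes are definable. Boolean operations and quantifiers preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals.
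- **(D2)** If a definable set $S$ accumulates at $z$, some arc at $z$ lies in $S$ for small $t>0$.
- **(D3)** A bounded definable function of $t>0$ becomes analytic at $0$ after a substitution $t\mapsto t^j$. Hence a positive definable function is at least $t^K$ for some $K$ and all small $t>0$.
- **(D4)** If $z$ is an isolated zero of an analytic map $g$, then $|g(x)|\ge|x-z|^K$ near $z$ for some $K$.

We also need a way to isolate a zero.

- **(D5)** If $P$ is an analytic map into $\mathbb R^n$ vanishing at $z\in\mathbb R^n$, and $j\ge1$, there is a polynomial map $T$ with $T-P=O(|x-z|^j)$ and an isolated zero at $z$.

To see this, add the componentwise $j$th power of $x-z$ to the Taylor polynomial of degree $j-1$. The complex zeros of the sum form a bounded algebraic set, which must be finite.

**Definition 2.1.** Let $G$ be real analytic near $x_*$, with $G(x_*)=0$. The zero is *tight* if $G'(x)$ is nonsingular for all $x\ne x_*$ near $x_*$ and $s_G(x)\to0$ as $x\to x_*$. It is *accessible* if there are points $y_j\to x_*$, $y_j\ne x_*$, with $G'(y_j)$ nonsingular and $s_G(y_j)\to0$.

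Nonsingular zeros are tight. Accessibility is much weaker: it holds as soon as one nonterminating Newton sequence converges to $x_*$. In all proofs we take $x_*=0$.

**Lemma 2.2.** *If $G'$ is nonsingular on a punctured neighborhood of the zero $x_*$, then $x_*$ is isolated and accessible.*

**Proof.** If zeros accumulated at $0$, (D2) would give an arc of zeros, and $G'$ would be singular along it. So there is a closed ball $B$ about $0$ with $G\ne0$ and $\det G'\ne0$ on $B\setminus\{0\}$.

Choose $y\in B$ such that $w=G(y)$ satisfies $0<|w|<\min_{\partial B}|G|$. The solution of $\dot x=s_G(x)$, $x(0)=y$, satisfies $G(x(t))=e^{-t}w$. It therefore remains in $B\setminus\{0\}$, exists for all $t\ge0$, and tends to $0$. By (D2) there is an arc $\alpha$ at $0$ with $G(\alpha(t))=\varphi(t)w$, where $\varphi$ is analytic, $\varphi(0)=0$ and $\varphi\not\equiv0$. Differentiation gives $s_G(\alpha(t))=-\varphi(t)\alpha'(t)/\varphi'(t)\to0$. □

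The next proposition shows that the most familiar singular zeros are accessible and not tight.

**Proposition 2.1.** *Let $n\ge2$, let $G'(x_*)$ have rank $n-1$, and let $w\ne0$ satisfy $w^TG'(x_*)=0$. If the zero $x_*$ is isolated, it is accessible. If it is tight, the entire Hessian of $w^TG$ vanishes at $x_*$.*

**Proof.** The Newton step is unchanged by nonsingular linear combinations of the equations, and it transforms as a vector field under analytic changes of the unknowns. We may thus assume that $G(\xi,y)=(g(\xi,y),y)$, with $y\in\mathbb R^{n-1}$ and $\nabla g(0)=0$. Then

$$s_G(\xi,y)=-\Big(\frac{g-y^Tg_y}{g_\xi},\ y\Big). \tag{6}$$

If the zero is isolated, then $g(\xi,0)\not\equiv0$, and (6) tends to $0$ along the axis $y=0$.

If the zero is tight, $g_\xi$ vanishes only at the origin. Since $n\ge2$, its linear part is zero. The quadratic part of $g$ is therefore a form $g_2(y)$. For $\xi=0$, the numerator in (6) is $-g_2(y)+O(|y|^3)$ and the denominator is $O(|y|^2)$. Hence $g_2=0$. □

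**Remark.** The origin is a tight singular zero of $(\xi^3+\xi y^2,\ y)$, since the first component of (6) is at most $|\xi|$ in absolute value. It is not a tight zero of $(\xi^3+\xi y^2+y^2,\ y)$, for which $s_G(0,y)=(1,-y)$. These two maps have the same Jacobian determinant and differ by a polynomial diffeomorphism of the range. Thus the singularity type alone does not decide tightness.

## 3. Convergence at a Tight Zero

In this section we extend Corollary 7.1 of [6] to tight zeros. The trapping argument is of the kind used in [5] and [10].

**Theorem 3.1.** *Let $x_*$ be a tight zero of an analytic map $G$. There is an integer $M$ with the following property. If $F$ is continuously differentiable and*

$$|F(x)-G(x)|+|F'(x)-G'(x)|=O(|x-x_*|^M),$$

*then, for all norms and constants, every run for $F$ that accumulates at $x_*$ converges to $x_*$.*

**Proof.** By Lemma 2.2 and (D4), there is a $K$ such that $|G(x)|\ge|x|^K$ and $|G'(x)^{-1}|\le|x|^{-K}$ for small $x\ne0$. Take $M=K+1$. Then $F$ has no zero in some region $0<|x|\le2\rho_0$. By (5), $s_F(x)$ is defined for small $x\ne0$ and tends to $0$.

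By Lemma 2.1(i), there is a $\rho\in(0,\rho_0]$ such that every step from the ball $|x|\le\rho$ has Euclidean length at most $\rho_0$. Since the run accumulates at $0$, the values $f(x_k)$ decrease to $0$. They eventually fall below the minimum of $f$ on $\rho\le|x|\le2\rho_0$. After that, an iterate in the ball $|x|\le\rho$ has its successor in the same ball. The run enters this ball, and its only possible accumulation point there is $0$. □

## 4. Nonconvergence at Every Other Zero

In this section we state the main result and reduce it to three lemmas. A norm is semialgebraic if its unit ball is. Examples are all polyhedral norms and all $\ell_p$ norms with rational $p$.

**Theorem 4.1.** *Let $n\ge2$, and let $x_*$ be a zero of an analytic map $G$ that is not tight. Fix the norms and constants of the algorithm. Assume that $x_*$ is accessible or that both norms are semialgebraic. Let $N\ge1$, $\varepsilon>0$ and $q>1$.*

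*Then there is a polynomial map $F:\mathbb R^n\to\mathbb R^n$ with*

$$F(x)-G(x)=O(|x-x_*|^{N+1})\ \text{ as }x\to x_*,\qquad |F(x)|\to\infty\ \text{ as }|x|\to\infty,$$

*and there is a compact subset $X$ of the ball $\|x-x_*\|_b\le\delta_0$, containing at least the fraction $1-\varepsilon$ of its volume, such that every run with $x_0\in X$ has the following properties.*

(i) *The first trial step of every iteration is accepted, and $F(x_k)\to0$.*

(ii) *The accumulation points of the run are exactly the real zeros of $F$. There are two of them if $x_*$ is accessible, and three otherwise.*

(iii) *If $x_*$ is accessible, every step is a full Newton step and $f(x_{k+1})\le f(x_k)^q$ for all $k$.*

Theorems 3.1 and 4.1 immediately give the characterization.

**Corollary 4.1.** *Let $n\ge2$ and let $x_*$ be a zero of an analytic map $G$. Fix the constants and two semialgebraic norms, or two arbitrary norms if $x_*$ is accessible. The following are equivalent.*

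(i) *The zero $x_*$ is tight.*

(ii) *For some $N$, and every $C^\infty$ map $F$ that agrees with $G$ to order $N$ at $x_*$, every run accumulating at $x_*$ converges.*

(iii) *Statement* (ii) *holds for polynomial maps $F$ with bounded level sets.*

To state the lemmas, let $P$ be analytic near a specified zero $z$. We say that a $C^1$ map $F$ is *$M$-close to $P$ at $x$* if

$$|F(x)-P(x)|+|F'(x)-P'(x)|\le|x-z|^M. \tag{7}$$

Below, the meaning of "small $t$" and all terms $o(1)$ as $t\downarrow0$ are uniform over the points $x$ and maps $F$ considered.

The first lemma produces a step that leaves $x_*=0$.

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, there exist an analytic map $P=G+O(|x|^{N+1})$, an arc $\alpha$ at $0$, an arc $\beta$ at some $z\ne0$, an integer $d\ge1$ and a vector $w\ne0$, with the following properties.*

(i) *The arc $\beta$ is not contained in the line $\mathbb Rz$.*

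(ii) *For every $L$ there are $L_0$ and $M$ such that the following holds for small $t$. If $|x-\alpha(t)|\le t^{L_0}$ and $F$ is $M$-close to $P$ at $x$, then $F(x)=t^d(w+o(1))$, and every solution $s$ of* (2) *at $x$ with radius $\delta_{\min}$ satisfies $|x+s-\beta(t)|\le t^L$.*

(iii) *In the accessible case, $\|z\|_b<\delta_{\min}$, and in* (ii) *$F'(x)$ is nonsingular and $s=s_F(x)$. Otherwise $\|z\|_b=\delta_{\min}$.*

The second lemma builds a zero whose Newton steps lead to a prescribed arc.

**Lemma 4.2.** *Let $\beta$ be an arc at $z$ and $\alpha$ an arc at $z_0\ne z$. Suppose that $\beta$ is not contained in the line through $z_0$ and $z$. Let $\sigma$ be the order of vanishing of $\beta(t)-z$, and $\nu\ge\sigma$ that of the distance from $\beta(t)$ to the line. Let $p\ge1$ and $h>\nu/2$ be integers, let $\kappa>0$, and put $\tau(x)=|x-z|^{2h}$.*

*Then there is an analytic map $Q$ with $Q(z)=0$ and the following property. For every $L$ there is an $M$ such that, if $t$ is small, $|x-\beta(t)|\le t^{\nu+1}$ and $F$ is $M$-close to $Q$ at $x$, then $F'(x)$ is nonsingular and*

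$$|x+s_F(x)-\alpha(\tau(x))|\le\tau(x)^L,\qquad F(x)=t^{2p\nu}(\kappa e_1+o(1)). \tag{8}$$

The third lemma joins the local pieces without creating further zeros.

**Lemma 4.3.** *Let $n\ge2$. Let $z_i$ be finitely many distinct points, and let $P_i$ be analytic near $z_i$ with $P_i(z_i)=0$. Let $X$ be the union of two disjoint compact convex sets containing no $z_i$, and let $M\ge1$. Then there is a $\rho>0$, with $X$ at distance at least $2\rho$ from each $z_i$, such that the following holds.*

*For every $\hat x$ within $\rho$ of some $z_i$ and every $\varepsilon'>0$, there is a polynomial map $F$ such that*

(i) *the real zeros of $F$ are exactly the $z_i$, and $|F(x)|\to\infty$ as $|x|\to\infty$;*

(ii) *$F$ is $M$-close to $P_i$ at every $x$ with $|x-z_i|\le\rho$;*

(iii) *$|F(x)-(x-\hat x)|+|F'(x)-I|\le\varepsilon'$ on $X$.*

**Proof of Theorem 4.1.** Take $P,\alpha,\beta,z,d,w$ from Lemma 4.1. Let $\sigma$ and $\nu$ be the orders associated with $\beta$ and the line $\mathbb Rz$, and let $L_0$ correspond to $L=\nu+1$. Define the balls

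$$A(t)=\{x:|x-\alpha(t)|\le t^{L_0}\},\qquad B(t)=\{x:|x-\beta(t)|\le t^{\nu+1}\}.$$

Choose integers $p$ and then $h$ with

$$2p\nu>qd,\qquad 2h>\nu,\qquad 2h\sigma d>2qp\nu. \tag{9}$$

On $B(t)$, the quantity $\tau=|x-z|^{2h}$ has exact order $t^{2h\sigma}$.

Let $u$ be a unit vector orthogonal to $z$, and put

$$X=\{x:\ \|x\|_b\le\delta_0-\eta,\ \ |u^Tx|\ge\eta\}.$$

Fix $\eta>0$ so small that $X$ has the required volume. This set consists of two disjoint convex pieces and misses $\mathbb Rz$.

We first describe the iteration for any $F$ that is $M$-close to each of the local maps near its zero. Here $M>N$ is large enough for all the applications of Lemmas 4.1 and 4.2, $t$ is small, and $k\ge1$, so that $\delta_k\ge\delta_{\min}$.

*Case i). The zero is accessible.* Apply Lemma 4.2 to $\beta$ and $\alpha$, with $\kappa=1$ and $L=L_0$. Newton steps then lead from

$$A(t)\quad\text{to}\quad B(t)\quad\text{to}\quad A(\tau).$$

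Their lengths tend to $\|z\|_b<\delta_{\min}$, so they are the first trial steps. The three residuals have exact orders $t^d$, $t^{2p\nu}$ and $t^{2h\sigma d}$. By (9), both steps satisfy

$$f(x+s)\le\min\{f(x)^q,\ (1-c_1)f(x)\}. \tag{10}$$

They are accepted by Lemma 2.1(ii).

*Case ii). The zero is not accessible.* Now the step from $A(t)$ lies on the boundary of the trust region, so its radius must be controlled. We use a third zero to trigger the reset to $\delta_{\min}$.

Choose $\theta\in(0,1)$ with $\|\theta z\|_b<\eta$, and set

$$\zeta(t)=\theta z+tu,\qquad C(t)=\{x:|x-\zeta(t)|\le t^2\}.$$

Apply Lemma 4.2 to $\beta$ with target arc $\zeta$, using the integers in (9), $\kappa=1$ and $L=2$. Apply it again to $\zeta$ with target arc $\alpha$. For this second application both orders of vanishing equal $1$, and we take $(p,h,L)=(d,1,L_0)$ and a $\kappa$ with

$$1-c_2<\frac{\|w\|_a}{\kappa\|e_1\|_a}<1-c_1. \tag{11}$$

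Suppose $x_k\in C(t)$. The Newton step has length close to $\theta\delta_{\min}$, so it is the first trial step. It lands in $A(t')$, where $t'=t^2(1+o(1))$. The residual changes from $t^{2d}(\kappa e_1+o(1))$ to $t^{2d}(w+o(1))$. By (11) and Lemma 2.1, the step is accepted and $\delta_{k+1}=\delta_{\min}$.

By Lemma 4.1, every solution of the next subproblem leads into $B(t')$. In particular $s=0$ is not a solution, so $x_{k+1}$ is not stationary. From $B(t')$, the Newton step has length close to $(1-\theta)\delta_{\min}$ and leads into $C(\tau)$, with $\tau$ of exact order $(t')^{2h\sigma}$. The residuals on $A(t')$, $B(t')$ and $C(\tau)$ have exact orders $(t')^d$, $(t')^{2p\nu}$ and $(t')^{4h\sigma d}$, with $p,h$ as in (9). Both of these steps therefore satisfy (10) and are accepted.

In either case, there is a threshold, independent of $F$, below which each circuit at least halves the parameter $t$. A run that enters $A(t)$ in Case i), or $C(t)$ in Case ii), thus repeats the circuit forever. Its accumulation points are $\{0,z\}$ or $\{0,z,\theta z\}$, respectively.

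It remains to choose $F$ and to enter the circuit. Take $\rho$ from Lemma 4.3 for the two or three local maps. Choose $t_0$ below the threshold, and so small that all the balls with parameter $t\le t_0$ lie within $\rho$ of their zeros. Let $Y=A(t_0)$ in Case i) and $Y=C(t_0)$ in Case ii), and let $\hat x$ be the center of $Y$. For small $t_0$ we have $\|y\|_b<\eta$ on $Y$.

Now take $F$ from Lemma 4.3, with $\varepsilon'\le\rho/2$ so small that the Newton step from every $x_0\in X$ exists and lands in $Y$. This step is shorter than $\delta_0$. We have $|F|\ge\rho/2$ on $X$, while $F\to0$ on $Y$ as $t_0\to0$, uniformly in $F$. So if $t_0$ was chosen small enough, the first step also satisfies (10) and is accepted. Finally, $M>N$ gives $F-G=O(|x|^{N+1})$. □

## 5. Leaving the Given Zero

In this section we prove Lemma 4.1. Write $\delta=\delta_{\min}$. For a vector $r$ and a matrix $J$, let $V(r,J)$ be the optimal value and $\Sigma(r,J)$ the solution set of

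$$\min\{\|r+Js\|_a:\ \|s\|_b\le\delta\}.$$

We need two preliminary results. The first uses the standard envelope argument for generic uniqueness.

**Lemma 5.1.** *For almost every $(r,J)$, the matrix $J$ is nonsingular and $\Sigma(r,J)$ is a single point.*

**Proof.** The function $V$ is Lipschitz, hence differentiable almost everywhere. Consider a point of differentiability with $J$ nonsingular. If $V=0$, the only solution is $-J^{-1}r$.

If $V>0$, then $\nabla_rV\ne0$, because $V$ is convex in $r$ and vanishes at $r=0$. For $s\in\Sigma(r,J)$ and every matrix $E$, we have $V(r-Es,J+E)\le V(r,J)$. Differentiating at $E=0$ gives $\nabla_JV=(\nabla_rV)s^T$, which determines $s$. □

**Lemma 5.2.** *Let $n\ge2$ and $G(0)=0$, and suppose that the points where $G'$ is singular accumulate at $0$. For every $N$ there are an analytic map $P=G+O(|x|^{N+1})$ and an arc at $0$ along which the system $P(x)+P'(x)s=0$ has no solution.*

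**Proof.** We first arrange that singular points with $G\ne0$ accumulate at $0$. If $G\equiv0$, replace it by $|x|^{2N+2}e_1$. If $G\not\equiv0$ and $\det G'\equiv0$, no change is needed.

In the remaining case, $\det G'$ has a fixed nonzero sign along some ray, and by (D2) it vanishes along some arc $\alpha$. Along $\alpha$ the rank of $G'$ is constant, and by (D3) its nonzero singular values are at least $t^K$ for some $K$. Choose $t_j\downarrow0$ and singular value decompositions $G'(\alpha(t_j))=U_jS_jW_j^T$, with the zero singular values last, such that

$$U_j\to U,\qquad W_j\to W,\qquad \alpha(t_j)/|\alpha(t_j)|\to v.$$

For a large integer $M$, put

$$D=\operatorname{diag}(1,\dots,1,\pm1),\qquad E=UDW^T(I+2Mvv^T)^{-1},\qquad \tilde G(x)=G(x)+|x|^{2M}Ex.$$

Then

$$U_j^T\tilde G'(\alpha(t_j))W_j=S_j+|\alpha(t_j)|^{2M}(D+o(1)).$$

Divide each row by its singular value if that is nonzero, and by $|\alpha(t_j)|^{2M}$ otherwise. If $2M>K$, the resulting matrices tend to $D$. The sign in $D$ therefore lets us prescribe the sign of $\det\tilde G'$ at $\alpha(t_j)$ for large $j$, and hence along $\alpha$ by analyticity. We make it opposite to the sign along the ray, which is unaffected for large $M$.

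Apply (D5) to $\tilde G$ at an order high enough to preserve both signs. The new map has an isolated zero. Every small sphere is connected and meets both the ray and the arc, so it contains a singular point that is not a zero.

Call the resulting map $G$ again, and let $y_j\to0$ be singular points with $G(y_j)\ne0$. If $G(y_j)\notin\operatorname{range}G'(y_j)$ infinitely often, put $P=G$. Otherwise pass to a subsequence on which this range contains $G(y_j)$ and omits a fixed coordinate vector $e_i$. Put

$$P=G+\psi(G)e_i,\qquad \psi(r)=|r|^{2N+2}.$$

Suppose $P(y_j)+P'(y_j)s=0$. With $r=G(y_j)$ and $r'=G'(y_j)s$, this reads

$$r+r'+\big(\psi(r)+\nabla\psi(r)^Tr'\big)e_i=0.$$

Since $r+r'$ lies in the range and $e_i$ does not, the coefficient of $e_i$ vanishes and $r'=-r$. That coefficient then equals $-(2N+1)\psi(r)\ne0$, a contradiction.

In both cases the points where the linear system is inconsistent accumulate at $0$, and (D2) supplies the arc. □

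**Proof of Lemma 4.1.** Call $(P,\alpha)$ a *departure* if $P=G+O(|x|^{N+1})$ is analytic, $\alpha$ is an arc at $0$, and

$$\Sigma(r(t),J(t))=\{s(t)\},\qquad r(t)=P(\alpha(t)),\quad J(t)=P'(\alpha(t)),$$

for small $t>0$, where $J(t)$ is nonsingular and $s$ is analytic at $0$. We further require that $z=s(0)$ satisfy $0<\|z\|_b<\delta$ in the accessible case, and $\|z\|_b=\delta$ otherwise. In the accessible case $s(t)$ is an interior minimizer, hence the Newton step.

*Step 1. Departures are stable.* We claim that for every $L$ there is an $L'$ such that, for small $t$,

$$|r-r(t)|+|J-J(t)|\le t^{L'}\quad\Longrightarrow\quad |s-s(t)|\le t^L\ \text{ for all }s\in\Sigma(r,J). \tag{12}$$

In the accessible case, $|J(t)^{-1}|$ is bounded by a power of $1/t$. Then (5) gives (12), and also shows that $J$ is nonsingular and $s=-J^{-1}r$.

In the other case the norms are semialgebraic. Fix $t$. Limits of solutions are solutions, and $\Sigma(r(t),J(t))$ is one point. So the conclusion of (12) holds for all perturbations below some positive size. The supremum of such sizes in $(0,1]$ is a positive definable function of $t$, and (D3) gives $L'$.

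*Step 2. A family of perturbations.* Given an analytic $P$, an arc $\alpha$ at $0$ and a large integer $M$, put

$$\tilde P(x)=P(x)+|x|^{2M}(v+Ex),\qquad \tilde\alpha(t)=\alpha(t)+t^Mv', \tag{13}$$

with $(v,E,v')$ in an open unit ball. This changes $r(t)$ and $J(t)$ by $O(t^M)$.

For each small $t>0$, the map

$$(v,E,v')\longmapsto\big(\tilde\alpha(t),\ \tilde P(\tilde\alpha(t)),\ \tilde P'(\tilde\alpha(t))\big)$$

is a diffeomorphism onto an open set. Indeed, $x=\tilde\alpha(t)\ne0$ determines $v'$, the value $\tilde P(x)$ then determines $v+Ex$, and the derivative determines $E$. Consequently, given a null set of triples $(x,r,J)$ and a sequence of small $t_j\downarrow0$, almost every choice of parameters avoids that set at every $t_j$.

*Step 3. A departure exists if the zero is accessible.* Apply (D2) at $(0,0)$ to

$$Z_G=\{(x,s):\ x\ne0,\ \det G'(x)\ne0,\ G(x)+G'(x)s=0\}.$$

We obtain an arc along which $G'$ is nonsingular and $s_G\to0$. By (5), these properties survive perturbations of $G$ of sufficiently high order.

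If singular points accumulate at $0$, take $P$ from Lemma 5.2 at such an order. Otherwise take $P=G$; then $s_P$ does not tend to $0$, because the zero is not tight. In both cases there are $\eta_0\in(0,\delta)$ and sequences $y_j,y_j'\to0$ such that $s_P(y_j)\to0$, while $P(y_j')+P'(y_j')s=0$ has no solution with $\|s\|_b\le\eta_0$. The latter property also holds in a neighborhood of $y_j'$.

On the segment from $y_j$ to $y_j'$, the function $\det P'$ has finitely many zeros and $s_P$ is meromorphic. Thus $\|s_P\|_b$ extends continuously to the segment with values in $[0,\infty]$, and its value at $y_j'$ is at least $\eta_0$. Choose $\eta_1\in(0,\eta_0)$ different from the countably many values taken at the singular points of all these segments. For large $j$, the segment contains a nonsingular point where $\|s_P\|_b=\eta_1$.

Hence $Z_P$ accumulates at some $(0,z)$ with $\|z\|_b=\eta_1$. By (D2) there is an arc $(\alpha(t),s(t))$ in $Z_P$ at this point, and $(P,\alpha)$ is a departure.

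*Step 4. A departure exists if the zero is not accessible.* By Lemma 2.2, singular points accumulate at $0$. Take $P$ and $\alpha$ from Lemma 5.2. By (D3), $V(r(t),J(t))\ge t^K$ for some $K$. Since $V$ is Lipschitz, it stays positive under (13) for large $M$.

By Step 2 and Lemma 5.1, we can choose the perturbation so that the matrix is nonsingular and the solution is unique at a sequence $t_j\downarrow0$. By (D1), this then holds for all small $t>0$. The solution has length $\delta$, since an interior minimizer with a nonsingular matrix would give $V=0$. By (D3), it becomes analytic after a substitution $t\mapsto t^j$. This gives a departure.

*Step 5. Moving off the line.* Given a departure, apply (13) once more, with $M$ so large that by (12) the new solutions still tend to $z$. By Lemma 5.1, Fubini's theorem and $n\ge2$, the following holds for almost every $(x,r,J)$: the matrix $J$ is nonsingular, $\Sigma(r,J)$ is a single point $s$, and $x+s\notin\mathbb Rz$. By Step 2 we can arrange this at a sequence $t_j\downarrow0$.

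The perturbed pair is again a departure. In the accessible case, its Newton step is meromorphic and bounded in $t$, hence analytic. In the other case we use (D1) and (D3) as in Step 4.

For this departure put $\beta=\alpha+s$. Then (i) holds. We have $P(\alpha(t))\not\equiv0$, since otherwise $s=0$ would be a solution. Write $P(\alpha(t))=t^d(w+o(1))$ with $w\ne0$. Given $L$, take $L'$ from (12) for the exponent $L+1$, and choose $L_0$ and $M$ larger than $L'$, $L$ and $d$. Then (7) and Step 1 give (ii) and (iii). □

## 6. Returning from an Auxiliary Zero

In this section we prove Lemma 4.2. We prescribe the Newton step as a vector field and solve a linear differential equation for the map.

**Proof of Lemma 4.2.** After a rigid motion of the unknowns, $z_0=0$ and $z=(\lambda,0)$ with $\lambda>0$. Write $x=(\xi,\bar x)$, with $\bar x\in\mathbb R^{n-1}$. The desired Newton step is the analytic vector field

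$$S(x)=\alpha(\tau(x))-x.$$

Since $S(z)=-z$, this field is transversal to the hyperplane $\xi=\lambda$. Its flow gives analytic coordinates $(\vartheta,y)\in\mathbb R\times\mathbb R^{n-1}$ near $z$ in which $S=\partial/\partial\vartheta$, with $\vartheta=0$ and $y=\bar x$ on the hyperplane. For a constant $\kappa'>0$, define

$$Q=\kappa' e^{-\vartheta}|y|^{2p}\,(1,y). \tag{14}$$

Then $Q(z)=0$ and $Q'(x)S(x)=-Q(x)$. In the coordinates $(\vartheta,y)$, the Jacobian determinant of $Q$ is $-(\kappa' e^{-\vartheta}|y|^{2p})^n$. Hence $s_Q=S$ wherever $y\ne0$.

We next estimate $y$. The function $\lambda\bar x/\xi$ equals $y$ on the hyperplane and is constant along the field $-x$. Its derivative along $S$ is therefore $O(|x-z|^{2h})$. The trajectory of $S$ from $x$ to the hyperplane takes time $O(|x-z|)$ and stays within $O(|x-z|)$ of $z$. Thus

$$y(x)=\lambda\bar x/\xi+O(|x-z|^{2h}).$$

If $|x-\beta(t)|\le t^{\nu+1}$, then $\bar x=t^\nu(\bar y+o(1))$ for a fixed $\bar y\ne0$, and $|x-z|$ has exact order $t^\sigma$. Since $2h>\nu$, we obtain $y(x)=t^\nu(\bar y+o(1))$. With $\kappa'=\kappa|\bar y|^{-2p}$, this gives

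$$Q(x)=t^{2p\nu}(\kappa e_1+o(1)),\qquad |Q'(x)^{-1}|=O(t^{-2p\nu n}).$$

Take $M>2p\nu n+2h\sigma L$. If $F$ is $M$-close to $Q$ at $x$, then (5) shows that $F'(x)$ is nonsingular and

$$|s_F(x)-S(x)|=O(t^{M-2p\nu n})=o(\tau(x)^L).$$

Together with $F(x)-Q(x)=O(t^M)$, this proves (8). □

## 7. Construction of the Polynomial System

The map (14) vanishes on a curve, and $P$ may also have nonisolated zeros. In this section we remove all unwanted zeros by terms that are too small to disturb the iteration.

We use Hopf's extension theorem [8, Chapter 5]. If $\Omega$ is a compact, connected, oriented $n$-manifold with boundary, then a continuous map $\partial\Omega\to\mathbb R^n\setminus\{0\}$ of total degree zero extends continuously to $\Omega$ without zeros.

**Proof of Lemma 4.3.** By (D5), there are polynomial maps $T_i=P_i+O(|x-z_i|^{M+2})$ with isolated zeros at $z_i$. Enclose the two pieces of $X$ in the interiors of disjoint smooth convex bodies $D_1,D_2$ that contain no $z_i$. Choose $\rho$ so small that the closed balls $B_i$ of radius $2\rho$ about $z_i$ are disjoint from each other and from $D_1,D_2$. We also require that $T_i\ne0$ on $B_i\setminus\{z_i\}$ and that

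$$|T_i-P_i|+|T_i'-P_i'|\le\tfrac12|x-z_i|^M\quad\text{on }B_i. \tag{15}$$

Choose $R$ so that all these bodies lie in $|x|<R-2$.

Let $\Delta$ be the sum of the degrees of the maps $T_i$ on $\partial B_i$. There is a polynomial map $\Pi$ that vanishes only at $0$, tends to infinity in norm, and has degree $\Delta$ on spheres about $0$. For $\Delta>0$, regard the first two coordinates as a complex number, raise it to the power $\Delta$, and keep the other coordinates. For $\Delta<0$, use the power $|\Delta|$ of its conjugate. For $\Delta=0$, take $|x|^2e_1$.

Define $\Phi=T_i$ on $B_i$, $\Phi=x-\hat x$ on $D_1\cup D_2$, and $\Phi=\Pi$ for $|x|\ge R-2$. The remaining region is connected because $n\ge2$. The map $x-\hat x$ has degree zero on $\partial D_1$ and $\partial D_2$, so the total degree on the boundary of that region is zero. By Hopf's theorem, $\Phi$ extends with no further zeros. A small smoothing makes $\Phi$ smooth, without creating zeros and without changing it near $X$, near the balls $|x-z_i|\le\rho$, or for $|x|\ge R-1$.

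Put $\omega(x)=\prod_i|x-z_i|^{2j}$. By (D4), we can choose $j$ with $2j>M$ and

$$|\Phi(x)|\ge c\,\omega(x)\quad\text{for }|x|\le R+1, \tag{16}$$

where $c>0$. Let $H$ be a polynomial map that agrees with each $T_i$ to order $2j+1$ at $z_i$. Then $\Psi=(\Phi-H)/\omega$ extends to a $C^1$ map. Choose a polynomial map $\Psi_1$ close to $\Psi$ in the $C^1$ norm on $|x|\le R+1$, with $|\Psi_1-\Psi|<c/2$ there. For a large integer $l$, define

$$F=H+\omega\Psi_1+(|x|/R)^{2l}\,\omega\,\Pi.$$

On $|x|\le R-1$, the difference $F-\Phi$ is $\omega$ times a map whose $C^1$ norm can be made arbitrarily small. By (15) and $2j>M$, this gives (ii) and (iii). By (16), the zeros in this ball are exactly the $z_i$.

On $R-1\le|x|\le R+1$, the vector $H+\omega\Psi_1$ is within $|\Pi|/2$ of $\Pi$. The last term of $F$ is a positive multiple of $\Pi$. Hence $F^T\Pi>0$.

On $|x|\ge R+1$, the function $\omega|\Pi|$ is bounded away from zero, and $H+\omega\Psi_1$ is a polynomial independent of $l$. For large $l$, the norm of the last term exceeds $2|H+\omega\Psi_1|$ throughout this region. This proves (i). □

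## 8. Summary and Concluding Remarks

We have found the limit to which the nonsingularity hypothesis in Corollary 7.1 of [6] can be relaxed at a zero. For $n\ge2$ and semialgebraic norms, finitely many derivatives of an analytic map at a zero force accumulating runs to converge if and only if the zero is tight. At accessible zeros the same holds for all norms. Restricting attention to polynomial systems with bounded level sets and finitely many real zeros does not change the answer, and neither does excluding a null set of starting points.

By Proposition 2.1, even the double root of $(\xi^2,y)$ can be matched to any order by a system with two real zeros, on which the residuals converge q-quadratically and the iterates alternate. Two is the smallest possible number, since a bounded run whose residuals tend to $0$ accumulates only at zeros. In the accessible case all steps are full Newton steps satisfying (10). These examples therefore apply equally to any line search or dogleg method that tries those steps and accepts such a decrease.

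The boundary steps of Case ii) cannot be avoided. Let $F$ be a smooth map that agrees with $(|x|^2,|x|^4)$ to order five at $0\in\mathbb R^2$. If $F(x)+F'(x)s=0$ with $s$ bounded, subtracting $2|x|^2$ times the first equation from the second gives $|x|^4=O(|x|^5)$. So no bounded Newton steps are available near this zero. Our construction relies there on the reset to $\delta_{\min}$, a distinctive feature of [6]. We have not settled whether the assumption of semialgebraic norms can be dropped for inaccessible zeros.

Finally, the polynomial in Theorem 4.1 depends on the norms, the constants, $N$, $\varepsilon$ and $q$, and we have not bounded its degree. The theorem concerns exact arithmetic and convergence of the whole sequence. A run stopped by a sufficiently strict residual test still ends near one of the zeros.
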